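\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\B}{\mathfrak B}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{On supporting functionals for Entanglement of Formation and the
communication cost of testing a subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holevo and Shirokov found a two-qubit state whose Entanglement of Formation
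(EoF) drops by order $\sqrt t$ under noise of weight $t$ orthogonal to its
support. We show that this singularity is governed by the same dichotomy as a
basic communication problem. Let $V$ be a subspace of a finite-dimensional
bipartite system. Two parties with arbitrary shared entanglement must decide,
with error $1/3$, whether a state of $n$ such systems lies in $V^{\otimes n}$ or
is orthogonal to it. Call $V$ split if it is a locally orthogonal sum of product
subspaces, each tensored with a fixed pure state.

If $V$ is split, then five bits of communication suffice for every $n$, and
every local supporting functional for the EoF on $V$ extends to a global one.
If $V$ is not split, then the optimal communication with at most $r$ messages is
$\Theta(n/r+\sqrt n)$ qubits, with constants depending on $V$. In this case,
after local ancillas are added, the square-root drop occurs at a rank-two state
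in $V$ under noise orthogonal to $V$. The known quantum lower bounds for set
disjointness correspond to one particular $V$.

We also show that in systems of any dimensions the EoF has a supporting
functional at a pure state if and only if its Schmidt probabilities satisfy
$\sum_i\lambda_i\ln^2\lambda_i<+\infty$.
\end{abstract}

\section{Introduction}

The Entanglement of Formation (EoF) of a state $\rho$ of a finite-dimensional
system $AB$ is the least average entanglement entropy of an ensemble of pure
states with average $\rho$ \cite{BDSW}. A Hermitian operator $\Lambda$ defines a
\emph{global supporting functional} for the EoF at $\rho$ if
\begin{equation}\label{supp}
E_F(\rho)=\Tr\Lambda\rho\quad\textrm{and}\quad
E_F(\sigma)\geq\Tr\Lambda\sigma\quad\textrm{for all states }\sigma .
\end{equation}
The functional is \emph{local} if the inequality is required only when
$\supp\sigma\subseteq\supp\rho$. In finite dimensions a local supporting
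functional always exists.

Holevo and Shirokov \cite{HS} discovered that a global one may not. For
\begin{equation}\label{ex}
\rho=\tfrac12|\Phi^+\rangle\langle\Phi^+|+\tfrac12|01\rangle\langle01|,
\qquad \Phi^+=(|00\rangle+|11\rangle)/\sqrt2,
\end{equation}
an admixture of $|10\rangle\langle10|$ of weight $t$ lowers the EoF by order
$\sqrt t$. They also extended local functionals to global ones when $\supp\rho$
is a product subspace \cite[Proposition 9]{HS}. Two-qubit states were then
classified by Song and Zong \cite{SZ}. Pure states with uniform Schmidt
probabilities were treated in \cite{HS2}, where the case of a general pure state
is stated as an open problem. These results raise the question of \emph{which
property of a subspace $V$ prevents the square-root drop}.

Here is a second question about $V$. Alice and Bob hold the two halves of a
state of $n$ systems $AB$ and may share any auxiliary entangled state.
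\emph{How many qubits must they exchange to test whether the state lies in
$V^{\otimes n}$?} Tests of this kind appear in the study of bipartite gates
\cite{HL} and of area laws \cite{AHL}. Two well-known cases behave very
differently. If $\dim V=1$, constant communication is enough (Harrow and Leung
\cite{HL}). If $V=\spn\{|00\rangle,|01\rangle,|10\rangle\}$, the test solves set
disjointness, whose quantum complexity is $\Theta(\sqrt n)$ \cite{Raz,AA}. For
disjointness with $r$ messages, the lower bound $\Omega(n/r^2)$ of \cite{JRS}
was improved to $\Omega(n/(r\log^8r))$ in \cite{BGKMT}, and recently to the
optimal $\Omega(n/r)$ by Yao and Zhou \cite{YZ}.

The main aim of this article is to answer both questions for every subspace of a
finite-dimensional system (allowing local ancillas in the first one), and to
show that \emph{the answers coincide}. There is an explicit class of subspaces,
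which we call split, for which supporting functionals extend and five bits of
communication suffice. Every other subspace exhibits the square-root drop, and
its test has the same order of cost as disjointness for every number of messages
(Theorem \ref{main}). No intermediate growth rate, such as $\log n$ or
$n^{1/3}$, is possible. The lower bound covers subspaces into which disjointness
has no exact local encoding, including the support of (\ref{ex})
(Remark \ref{noand}).

Both questions reduce to one operator-valued function. Let $P$ be the projector
onto $V$ and $Q=I-P$. For a state $\rho$ with support $V$ put
\begin{equation}\label{Gamma}
\Gamma(\rho)=Q\,(I_A\otimes\ln\rho_B)\,P .
\end{equation}
This describes the part of the entropy gradient that points out of $V$. If
$\Gamma$ is constant, then $V$ is split (Section 3). Otherwise the gradient is
nonlinear, which produces the singularity (Section 4). In the same case there is
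an operator on $B$ which serves to distinguish two states on $V$ but does not
commute with $P$. Following this operator through a protocol gives the
communication bound (Section 5). Section 6 settles the question about pure
states.

Section 5 combines several known tools: the chain-rule reduction to one
coordinate \cite{JRS,BGKMT}, an integral formula for the relative entropy
\cite{LR}, and the stability of resolvents under partial trace (cf.~\cite{CV}).
A variational potential is also the basis of \cite{YZ}, and we claim no new
bound for disjointness itself. Our protocols are adaptations of those in
\cite{HL} and \cite{AA}.

\section{Preliminaries}

All spaces are finite-dimensional, except in Section 6. The logarithm of a
positive operator is set to zero on its kernel, and tensor factors $I$ are often
omitted. A state is \emph{faithful on} $V$ if its support equals $V$.

For $\psi\in\HH_{AB}$ write $\psi_B=\Tr_A|\psi\rangle\langle\psi|$ and
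\[
g(\psi)=-\ln\bigl(\psi_B/\|\psi\|^2\bigr)\,\psi,\qquad
h(\psi)=\langle\psi|g(\psi)\rangle,\qquad g(0)=0 .
\]
Thus $h$ is the entanglement entropy on unit vectors, $h(c\psi)=|c|^2h(\psi)$
and $g(c\psi)=c\,g(\psi)$. The map $g$ is continuous, since $x\ln x^2$ is a
uniform limit of odd polynomials on bounded intervals. We use the homogeneous
extension of the EoF to positive operators,
\begin{equation}\label{EF}
E_F(\sigma)=\min\Bigl\{\sum\nolimits_ih(\varphi_i)\Bigm|
\sum\nolimits_i|\varphi_i\rangle\langle\varphi_i|=\sigma\Bigr\},
\end{equation}
where the minimum is attained at a finite family. When ancillas $A',B'$ are
present, $g$, $h$ and $E_F$ refer to the partition $AA':BB'$.

\begin{lemma}\label{conv}
For any $\varphi,\psi\in\HH_{AB}$,
\begin{equation}\label{tangent}
h(\varphi)\geq h(\psi)+2\re\langle\varphi-\psi|g(\psi)\rangle
-2\|\varphi-\psi\|^2 .
\end{equation}
Moreover, $h(\psi+\eta)=h(\psi)+2\re\langle\eta|g(\psi)\rangle+o(\|\eta\|)$.
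\end{lemma}

\emph{Proof.} Let $d=\min\{\dim\HH_A,\dim\HH_B\}$. The function
$F(x)=2\|x\|^2-\sum_ix_i^2\ln(x_i^2/\|x\|^2)$ on $\mathbb R^d$ has the
continuous gradient $2w(x)$, where $w_i(x)=x_i\bigl(2-\ln(x_i^2/\|x\|^2)\bigr)$.
Off the coordinate hyperplanes its Hessian
\[
-2\delta_{ij}\ln(x_i^2/\|x\|^2)+4x_ix_j/\|x\|^2
\]
is positive semidefinite. Hence $F$ is convex.

Let $x$ and $y$ be the vectors of Schmidt coefficients of $\psi$ and $\varphi$,
with $y$ ordered in the same way as $w(x)$. The vector $u=g(\psi)+2\psi$ has
Schmidt coefficients $w(x)$. We have $\langle\psi|u\rangle=x\cdot w(x)$, and
$\re\langle\varphi|u\rangle\leq y\cdot w(x)$ by von Neumann's trace inequality.
So $F(y)\geq F(x)+2(y-x)\cdot w(x)$ implies
\[
h(\varphi)+2\|\varphi\|^2\geq h(\psi)+2\|\psi\|^2
+2\re\langle\varphi-\psi|u\rangle,
\]
which is (\ref{tangent}). The second claim follows by exchanging $\varphi$ and
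$\psi$ and using the continuity of $g$. $\Box$\medskip

In a \emph{protocol}, Alice receives $A^n$, Bob receives $B^n$, and they share an
arbitrary state independent of the input. They apply local channels and send
registers $M_1,\dots,M_r$ of $m_1,\dots,m_r\geq1$ qubits, with sizes and
directions fixed in advance. Then one of them accepts or rejects. The
probability of accepting an input $\sigma$ is $\Tr E\sigma$ for some
$0\leq E\leq I$, the \emph{acceptance operator}.

A protocol \emph{tests} $V^{\otimes n}$ if $\Tr E\sigma\geq2/3$ for all states
supported in $V^{\otimes n}$ and $\Tr E\sigma\leq1/3$ for all states supported
in $(V^{\otimes n})^\perp$. Let $C_r(V,n)$ be the least value of $\sum_jm_j$
over such protocols with at most $r$ messages, and let $C(V,n)=\min_rC_r(V,n)$.

\section{Criterion for a subspace to be split}

We call a subspace $V\subseteq\HH_{AB}$ \emph{split} if there are orthogonal
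sums $\bigoplus_k\cA_k\otimes\cX_k\subseteq\HH_A$ and
$\bigoplus_k\cB_k\otimes\cY_k\subseteq\HH_B$, and unit vectors
$\chi_k\in\cX_k\otimes\cY_k$, such that
\begin{equation}\label{split}
V=\bigoplus_k\,\cA_k\otimes\cB_k\otimes\chi_k .
\end{equation}
Product subspaces, one-dimensional subspaces and $\spn\{|kk\rangle\}$ are
examples.

\begin{theorem}\label{main}
Let $A$ and $B$ be finite-dimensional, let $V\neq0$ be a subspace of $\HH_{AB}$
and let $P$ be the projector onto $V$. Below $A'$ and $B'$ range over all
finite-dimensional ancillas. The following properties are equivalent:
\begin{enumerate}
\item[\emph{(i)}] $V$ is split;
\item[\emph{(ii)}] there is a Hermitian operator $L$ on $\HH_{AB}$ with $PLP=0$
such that
\[
E_F(\sigma)\geq E_F(P\sigma P)+\Tr L\sigma
\quad\textrm{for all states $\sigma$ of $AA'BB'$};
\]
\item[\emph{(iii)}] for any states $\rho$ and $\tau$ supported in
$V\otimes\HH_{A'B'}$ and in $V^\perp\otimes\HH_{A'B'}$, respectively,
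\[
\limsup_{t\to0^+}\;t^{-1}\bigl[E_F(\rho)-E_F(\rho+t\tau)\bigr]<+\infty;
\]
\item[\emph{(iv)}] $C_1(V,n)\leq5$ for all $n$;
\item[\emph{(v)}] $\liminf_{n\to\infty}C(V,n)/\sqrt n=0$.
\end{enumerate}
If these properties fail, then there are $\rho$ and $\tau$ as in \emph{(iii)},
of ranks two and one, and $c>0$ such that
\begin{equation}\label{drop}
E_F(\rho)-E_F(\rho+t\tau)\geq c\sqrt t\quad\textrm{for all small }t>0 .
\end{equation}
In this case there are also positive $c_1,c_2,n_0$, depending only on $V$, such
that
\begin{equation}\label{trade}
c_1\Bigl(\frac nr+\sqrt n\Bigr)\leq C_r(V,n)\leq
c_2\Bigl(\frac nr+\sqrt n\Bigr)\qquad\forall n\geq n_0,\ \forall r\geq1 .
\end{equation}
\end{theorem}

If $\Lambda$ is a local supporting functional at a state faithful on $V$, then
(ii) shows that $P\Lambda P+L$ is a global one. This gives the following
operational meaning to the failure of (\ref{supp}).

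\begin{corollary}
In a finite-dimensional system, the EoF has a global supporting functional at
every state with split support. If it has none at a state $\rho$, then
(\ref{trade}) holds for $V=\supp\rho$.
\end{corollary}

\begin{remark}
For two qubits, the split subspaces are the one-dimensional ones, the product
ones, and the local unitary images of $\spn\{|00\rangle,|11\rangle\}$. So
(\ref{trade}) holds for the support of (\ref{ex}) and for every
three-dimensional subspace, e.g.\ the symmetric one. A protocol for disjointness,
preceded by measurements in the computational basis, tests $V^{\otimes n}$ for
$V=|11\rangle^\perp$. Thus (\ref{trade}) contains the lower bounds for
disjointness in \cite{Raz,YZ}.
\end{remark}

\begin{remark}\label{noand}
Let $V$ be the support of (\ref{ex}). The map $\Tr_A$ is injective on operators
on $V$, and hence so are its tensor powers. Suppose that bits $x,y$ are encoded
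by local isometries into vectors $\Psi_{xy}=(U_x\otimes W_y)\Psi$ of
$A^nA'B^nB'$, and that $\Psi_{00},\Psi_{01},\Psi_{10}$ lie in
$V^{\otimes n}\otimes\HH_{A'B'}$. The vectors $\Psi_{00}$ and $\Psi_{10}$ have
the same marginal on $B^nB'$, so by injectivity they have the same marginal on
$A^nB^nB'$. Hence $\Psi_{10}=U'\Psi_{00}$ for a unitary $U'$ on $A'$, and
$\Psi_{11}=W_1W_0^*\Psi_{10}=U'\Psi_{01}$ lies in
$V^{\otimes n}\otimes\HH_{A'B'}$ too. So not even the AND of two bits can be
encoded exactly and locally into this test.
\end{remark}

\emph{Proof of Theorem \ref{main}.} $\rm(i)\Rightarrow(ii)$. Put
$H=-\bigoplus_kI_{\cB_k}\otimes\ln(\chi_k)_{\cY_k}$, extended by zero to
$\HH_B$. Any $\psi\in V\otimes\HH_{A'B'}$ has the form
$\sum_k\xi_k\otimes\chi_k$, and its marginal on $BB'$ is
$\bigoplus_k(\xi_k)_{\cB_kB'}\otimes(\chi_k)_{\cY_k}$. Taking the logarithm, we
see that $g(\psi)-H\psi\in V\otimes\HH_{A'B'}$, i.e.\ $Qg(\psi)=QH\psi$. So
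(\ref{tangent}) with $\psi=P\varphi$ gives
\[
h(\varphi)\geq h(P\varphi)+\langle\varphi|L|\varphi\rangle,\qquad
L=QHP+PHQ-2Q .
\]
Summing over an optimal family in (\ref{EF}) proves (ii).\smallskip

$\rm(ii)\Rightarrow(iii)$ follows by homogeneity on taking $\sigma=\rho+t\tau$,
and $\rm(iv)\Rightarrow(v)$ is obvious.\smallskip

$\rm(i)\Rightarrow(iv)$. Each party measures the label $k$ of each of its $n$
systems. If some system is found outside all the blocks, the input is rejected;
Alice reports this with one bit. Otherwise they obtain strings $\mathbf k$ and
$\mathbf l$ and compare them using two shared random hash bits. This rejects
$\mathbf k\neq\mathbf l$ with probability $3/4$. The measurement commutes with
$P^{\otimes n}$. So for $\mathbf k=\mathbf l$ it remains to decide whether the
$\cX\cY$-part is $\chi_{\mathbf k}=\bigotimes_i\chi_{k_i}$ or is orthogonal to
it.

For this we use the test of \cite{HL}. The parties share three copies of every
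possible $\chi_{\mathbf k}$ and the state $\frac12\sum_{c=0}^3|c\rangle|c\rangle$.
Each shifts its four registers (the input and the three copies) cyclically by
$c$ and measures $c$ in the Fourier basis. Alice sends her outcome in two bits,
and Bob accepts if the outcomes add up to $0$ modulo $4$. On a vector $\Xi$ this
has probability $\|\frac14\sum_c\mathsf S^c\Xi\|^2$, where $\mathsf S$ is the
joint shift. In the first case it equals $1$. In the second case the four
vectors $\mathsf S^c\Xi$ are orthogonal and it equals $1/4$.\smallskip

The implication $\rm(iii)\Rightarrow(i)$ and (\ref{drop}) are proved in
Section 4. The implication $\rm(v)\Rightarrow(i)$ and (\ref{trade}) are proved
in Section 5. Both proofs start from the following lemma. $\Box$

\begin{lemma}\label{struct}
If the operator $\Gamma(\rho)$ in (\ref{Gamma}) is the same for all states
$\rho$ faithful on $V$, then $V$ is split.
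\end{lemma}

\emph{Proof.} We may replace $\HH_B$ by $\supp\Tr_AP$, so that $\rho_B$ is
invertible for every faithful $\rho$. The operators $T$ on $\HH_B$ such that
$I_A\otimes T$ commutes with $P$ form a unital $*$-algebra $\mathfrak M$. Write
\[
\HH_B=\bigoplus_k\cB_k\otimes\cY_k,\qquad
\mathfrak M=\bigoplus_k\B(\cB_k)\otimes I_{\cY_k},
\]
where $\B(\cdot)$ is the algebra of all operators. Then
$P=\bigoplus_kI_{\cB_k}\otimes P_k$ with projectors $P_k$ on
$\HH_A\otimes\cY_k$, and the states $\tau_k=\Tr_AP_k/\Tr P_k$ are invertible.

Let $\pi=P/\Tr P$ and let $\rho$ be faithful on $V$. The Hermitian operator
$D=\ln\rho_B-\ln\pi_B$ satisfies $QDP=0$, so $D\in\mathfrak M$. Hence
$\rho_B=\exp(\ln\pi_B+D)$ lies in $\bigoplus_k\B(\cB_k)\otimes\tau_k$. Faithful
states span $\B(V)$, so the same is true of $\Tr_AX$ for all $X\in\B(V)$.
Choosing an orthonormal basis $\{w_{ka}\}_a$ of the range of each $P_k$, we
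obtain
\begin{equation}\label{KL}
\Tr_A|w_{ka}\rangle\langle w_{lb}|=\delta_{kl}\delta_{ab}\,\tau_k .
\end{equation}
This is the Knill--Laflamme condition \cite{KL}, and we conclude in the usual
way. Let $\tau_k=\sum_j\lambda_{kj}|y_{kj}\rangle\langle y_{kj}|$ be a spectral
decomposition and write $w_{ka}=\sum_j\sqrt{\lambda_{kj}}\,u_{kaj}\otimes y_{kj}$.
By (\ref{KL}) the vectors $u_{kaj}\in\HH_A$ are orthonormal. Identify $u_{kaj}$
with a product basis vector $e_{ka}\otimes x_{kj}$ of $\cA_k\otimes\cX_k$. This
gives (\ref{split}) with $\chi_k=\sum_j\sqrt{\lambda_{kj}}\,x_{kj}\otimes y_{kj}$.
$\Box$

\section{A counterexample in every non-split subspace}

\begin{proposition}\label{sing}
If $V$ is not split, then (\ref{drop}) holds for a rank-two state $\rho$
supported in $V\otimes\HH_{A'B'}$ and a pure state $\tau$ supported in
$V^\perp\otimes\HH_{A'B'}$, where $\dim\HH_{A'}=4\dim V$ and $\dim\HH_{B'}=4$.
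In particular, the EoF has no global supporting functional at $\rho$.
\end{proposition}

\emph{Proof.} For vectors $\psi$ with $P\psi=\psi$ put $G(\psi)=Qg(\psi)$. We
find three vectors on which $G$ is not linear, and then use the ancillas to
force an optimal ensemble to detect this.\smallskip

\textbf{Step 1.} Give Alice an ancilla $R$ of dimension $\dim V$. If
$\psi\in V\otimes\HH_R$ purifies a state $\varrho$ faithful on $V$, then
$G(\psi)=-\Gamma(\varrho)\psi$. The purifications of $\pi=P/\Tr P$ span
$V\otimes\HH_R$. So if $G$ were linear on $V\otimes\HH_R$, it would equal
$-\Gamma(\pi)$, and we would get $\Gamma(\varrho)=\Gamma(\pi)$ for all faithful
$\varrho$. This contradicts Lemma \ref{struct}. Being homogeneous, $G$ is
therefore not additive: there are $\psi_1,\psi_2,\psi_3\in V\otimes\HH_R$ with
\begin{equation}\label{triple}
\psi_1+\psi_2+\psi_3=0,\qquad G(\psi_1)+G(\psi_2)+G(\psi_3)\neq0 .
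\end{equation}

\textbf{Step 2.} Let $v_1,v_2,v_3\in\mathbb R^2\subset\mathbb C^2$ be unit
vectors with zero sum, and let $v_j^\perp$ be a real unit vector orthogonal to
$v_j$. Let $X$ be the linear map on $\mathbb C^2$ with $Xv_j=\psi_j$, and fix a
unit vector $\psi_0\in V\otimes\HH_R$. Give each party a further ancilla with
basis $|0\rangle,\dots,|3\rangle$ and define the injective linear map
\[
W_\varepsilon v=\varepsilon\,Xv\otimes|00\rangle
+\sqrt{2/3}\,\sum_{j=1}^3\langle v_j^\perp|v\rangle\,\psi_0\otimes|jj\rangle .
\]
Bob's marginal of $W_\varepsilon v$ is block diagonal, so
\begin{equation}\label{GW}
G(W_\varepsilon v)=\varepsilon\,G(Xv)\otimes|00\rangle
+\sqrt{2/3}\,\sum_{j=1}^3\langle v_j^\perp|v\rangle\,G(\psi_0)\otimes|jj\rangle .
\end{equation}
Put $\rho_\varepsilon=\frac12W_\varepsilon W_\varepsilon^*$. Then
$E_F(\rho_\varepsilon)$ is the minimum of $\int h(W_\varepsilon v)\mu(dv)$ over
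probability measures $\mu$ on the unit sphere of $\mathbb C^2$ with
$\int|v\rangle\langle v|\mu(dv)=I/2$. Let $\mu_\varepsilon$ be a finitely
supported minimizer.

For a unit vector $v$, the difference $h(W_0v)-h(\psi_0)$ is the Shannon entropy
of the distribution $p_j=\frac23|\langle v_j^\perp|v\rangle|^2$. In terms of
Bloch vectors, $p_j=(1+\mathbf n_j\cdot\mathbf r)/3$ with coplanar unit vectors
$\mathbf n_j$ at angles $2\pi/3$, so $\sum_jp_j^2\leq1/2$. The entropy is thus at
least $-\ln\sum_jp_j^2\geq\ln2$. Equality holds exactly when $p$ is uniform on
two points, i.e.\ when $v$ is proportional to some $v_j$. Hence, up to phases,
the only minimizer for $\varepsilon=0$ is the uniform measure on
$\{v_1,v_2,v_3\}$.

Suppose that for every $\varepsilon>0$ the map $v\mapsto G(Xv)$ agrees on
$\supp\mu_\varepsilon$ with a linear map $L_\varepsilon$. Then
$\Tr L_\varepsilon^*L_\varepsilon=2\int\|G(Xv)\|^2\mu_\varepsilon(dv)$ is bounded.
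Along a sequence $\varepsilon\to0$ we have $L_\varepsilon\to L_0$ and
$\mu_\varepsilon\to\mu$ weakly. Since $h(W_\varepsilon v)\to h(W_0v)$ uniformly,
$\mu$ is a minimizer for $\varepsilon=0$. Also
$\int\|G(Xv)-L_0v\|^2\mu(dv)=0$. Hence $G(\psi_j)=L_0v_j$ for all $j$, which
contradicts (\ref{triple}).\smallskip

\textbf{Step 3.} Fix $\varepsilon>0$ for which no such $L_\varepsilon$ exists and
put $\rho=\rho_\varepsilon/\Tr\rho_\varepsilon$. By (\ref{GW}), the measure
$\mu_\varepsilon$ gives an optimal family $\{\varphi_i\}$ for $\rho$ in
(\ref{EF}) on which $G$ agrees with no linear map. So there are numbers $c_i$
with
\[
\sum_i|c_i|^2=1,\qquad\sum_ic_i\varphi_i=0,\qquad
\sum_ic_iG(\varphi_i)=\kappa\zeta,
\]
where $\kappa>0$ and $\zeta=Q\zeta$ is a unit vector. Let
$\tau=|\zeta\rangle\langle\zeta|$. The vectors
$\varphi_i-\sqrt t\,\bar c_i\zeta$ form a decomposition of $\rho+t\tau$, because
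the cross terms cancel. By Lemma \ref{conv},
\[
E_F(\rho+t\tau)\leq\sum_ih(\varphi_i-\sqrt t\,\bar c_i\zeta)
=E_F(\rho)-2\kappa\sqrt t+o(\sqrt t).\qquad\Box
\]

\section{On the communication cost of a non-split subspace}

The lower bound holds already for detecting a single defect at a random
position in a product state.

\begin{theorem}\label{low}
Let $V$ be a non-split subspace of a finite-dimensional system $AB$. There are a
state $\rho$ faithful on $V$, a state $\gamma$ supported in $V^\perp$ and a
number $K$ such that, for any $n$ and any protocol with messages of
$m_1,\dots,m_r$ qubits and acceptance operator $E$,
\begin{equation}\label{adv}
\Bigl|\Tr E\rho^{\otimes n}-\frac1n\sum_{i=1}^n
\Tr E\bigl(\rho^{\otimes(i-1)}\otimes\gamma\otimes\rho^{\otimes(n-i)}\bigr)\Bigr|
\leq\frac K{\sqrt n}\Bigl(1+\sum_{j=1}^r\sqrt{m_j}\Bigr).
\end{equation}
\end{theorem}

Let $\alpha$ and $\beta$ be states with a common support and let $s>0$. Denote
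by $T_s(\alpha,\beta)$ the unique operator on this support (extended by zero)
which solves
\begin{equation}\label{syl}
\alpha T+sT\beta=\beta-\alpha .
\end{equation}
Consider the positive semidefinite form
$\langle S,T\rangle_s=\Tr S^*(\alpha T+sT\beta)$. If $\Psi_\alpha$ and
$\Psi_\beta$ purify $\alpha$ and $\beta$, its seminorm is given by
\begin{equation}\label{norm}
\|S\|_s^2=\|S^*\Psi_\alpha\|^2+s\|S\Psi_\beta\|^2 .
\end{equation}
Write $D(\beta\|\alpha)=\Tr\beta(\ln\beta-\ln\alpha)$. The next lemma collects
the facts we need (cf.~\cite{LR,CV}).

\begin{lemma}\label{res}
We have
\begin{equation}\label{log}
\ln\beta-\ln\alpha=\int_0^\infty T_s(\alpha,\beta)\,\frac{ds}{1+s}.
\end{equation}
If $\alpha,\beta$ are states of a system $YM$ and
$\delta(s)=\|T_s(\alpha,\beta)-T_s(\alpha_Y,\beta_Y)\otimes I_M\|_s^2$, then
\begin{equation}\label{pyth}
\int_0^\infty\frac{\delta(s)\,ds}{(1+s)^2}
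=D(\beta\|\alpha)-D(\beta_Y\|\alpha_Y).
\end{equation}
\end{lemma}

\emph{Proof.} Let $T=T_s(\alpha,\beta)$. For eigenvectors $|a\rangle$ of $\alpha$
and $|b\rangle$ of $\beta$ with eigenvalues $a,b>0$ we have
$\langle a|T|b\rangle=\frac{b-a}{a+sb}\langle a|b\rangle$. The integrals
\[
\int_0^\infty\frac{(b-a)\,ds}{(a+sb)(1+s)}=\ln\frac ba,\qquad
\int_0^\infty\frac{(b-a)^2\,ds}{(a+sb)(1+s)^2}=b\ln\frac ba-b+a
\]
give (\ref{log}) and $D(\beta\|\alpha)=\int_0^\infty\|T\|_s^2(1+s)^{-2}ds$. The
same formula expresses $D(\beta_Y\|\alpha_Y)$ through
$T'=T_s(\alpha_Y,\beta_Y)\otimes I_M$. Applying (\ref{syl}) on $YM$ and on $Y$,
we get $\langle T',T\rangle_s=\Tr T'^*(\beta-\alpha)=\|T'\|_s^2$. Hence
$\delta(s)=\|T\|_s^2-\|T'\|_s^2$, and (\ref{pyth}) follows. $\Box$\medskip

\emph{Proof of Theorem \ref{low}.} \textbf{Step 1: choice of the states.} By
Lemma \ref{struct} there are states $\rho,\omega$ faithful on $V$ with
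$\Gamma(\rho)\neq\Gamma(\omega)$. Put $t_s=I_A\otimes T_s(\rho_B,\omega_B)$. By
(\ref{log}) and continuity in $s$, we have $Qt_sP\neq0$ for all $s$ in a compact
interval $J\subset(0,\infty)$ of positive length. Define
\[
N_s=t_s^*\rho\,t_s+s\,t_s\omega t_s^*-\omega t_s^*+t_s^*\rho,\qquad
N=\int_JN_s\,ds .
\]
Equation (\ref{syl}) gives $\Tr N_s=0$. Further,
$QN_sQ=Qt_s^*\rho\,t_sQ+sQt_s\omega t_s^*Q$ is positive, and it is nonzero for
$s\in J$ because $\omega$ is faithful on $V$. So $QNQ=a\gamma$ with $a>0$ and a
state $\gamma$ supported in $V^\perp$. Below $K_1,K_2,\dots$ depend only on
$\rho$, $\omega$ and $J$.

Define the operator $0\leq E_i\leq I$ on $\HH_{AB}$ by
$\Tr E_iX=\Tr E(\rho^{\otimes(i-1)}\otimes X\otimes\rho^{\otimes(n-i)})$. We will
show that $\Tr E_iN$ is small on average over $i$.\smallskip

\textbf{Step 2: information about one input.} Dilate all local operations to
isometries. Let the deciding party write the outcome into two qubits and send
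one of them as an extra message, so that $m_{r+1}=1$. At the $j$-th transmission
Bob's system changes from $Y_j$ to $Y_jM_j$ or conversely, where $Y_j$ denotes
all his other registers.

Choose $\lambda\in(0,1)$ with $\lambda\omega\leq\rho$, and put $\omega_1=\omega$,
$\omega_0=(\rho-\lambda\omega)/(1-\lambda)$. Let $Z_1,\dots,Z_n$ be independent
bits, each equal to $1$ with probability $\lambda$, and run the protocol on
$\bigotimes_i\omega_{Z_i}$. By the chain rule for the conditional mutual
information,
\begin{equation}\label{chain}
\sum_{i=1}^nI(Z_i:M_j|Y_jZ_{<i})=I(Z_1\dots Z_n:M_j|Y_j)\leq2m_j\ln2 .
\end{equation}

Fix $i$ and give Bob a copy of $Z_{<i}$, which the protocol does not touch.
Consider two runs, in which the $i$-th input is $\rho$ and $\omega$,
respectively, and the other inputs are as above. At any moment let $\alpha$ and
$\beta$ be Bob's states in these runs. They have a common support, being the
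images of $\rho$ and $\omega$ under one channel. Let $\delta_{ij}(s)$ be the
quantity $\delta(s)$ of Lemma \ref{res} at the $j$-th transmission, with
$Y=Y_jZ_{<i}$ and $M=M_j$.

Let $\beta^z$ be the state of $YM$ given $Z_i=z$. Then $\beta^1=\beta$, the
average of $\beta^z$ is $\alpha$, and the $i$-th term in (\ref{chain}) equals
\[
\sum_{z=0,1}\Pr(Z_i=z)
\bigl[D(\beta^z_{YM}\|\alpha_{YM})-D(\beta^z_Y\|\alpha_Y)\bigr].
\]
Both brackets are nonnegative. Keeping only $z=1$ and using (\ref{pyth}), we get
\begin{equation}\label{budget}
\sum_{i=1}^n\int_J\delta_{ij}(s)\,ds\leq K_1m_j,\qquad j=1,\dots,r+1 .
\end{equation}

\textbf{Step 3: following the operator $t_s$.} Fix $i$ and $s\in J$, and put
$e_i(s)=\sum_{j=1}^{r+1}\sqrt{\delta_{ij}(s)}$. Let $\Psi_\rho$ and $\Psi_\omega$
purify the initial states of the two runs; the purifying system belongs to
neither party. At each moment apply Bob's current operator $T=T_s(\alpha,\beta)$
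to the vector of the second run, and $T^*$ to the vector of the first run.

Initially $\alpha=\rho_B\otimes\theta$ and $\beta=\omega_B\otimes\theta$ for some
state $\theta$. So the resulting vectors are $t_s\Psi_\omega$ and
$t_s^*\Psi_\rho$, with $t_s$ acting on the $i$-th input. An isometry of Alice
leaves $T$ unchanged, and an isometry $W$ of Bob replaces $T$ by $WTW^*$. In both
cases the two vectors are simply mapped by that isometry. At the $j$-th
transmission, (\ref{norm}) shows that they change by at most
$\sqrt{\delta_{ij}(s)/s}$ and $\sqrt{\delta_{ij}(s)}$ in norm.

Let $U$ be the isometry of the whole protocol, and from now on let $T$ be the
final operator. The triangle inequality gives
\begin{equation}\label{transport}
\|TU\Psi_\omega-Ut_s\Psi_\omega\|\leq e_i(s)/\sqrt s,\qquad
\|T^*U\Psi_\rho-Ut_s^*\Psi_\rho\|\leq e_i(s).
\end{equation}

Let $\Pi$ project onto the value ``accept'' of Bob's outcome qubit. Alice holds a
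copy of the outcome, so $\Pi$ commutes with the final $\alpha$ and $\beta$. By
uniqueness in (\ref{syl}) it commutes with $T$. Multiplying (\ref{syl}) by
$T^*\Pi$ and taking the trace, we obtain
\[
\|\Pi T^*U\Psi_\rho\|^2+s\|\Pi TU\Psi_\omega\|^2
-\langle TU\Psi_\omega|\Pi U\Psi_\omega\rangle
+\langle U\Psi_\rho|\Pi T^*U\Psi_\rho\rangle=0 .
\]
If we replace $TU\Psi_\omega$ by $Ut_s\Psi_\omega$ and $T^*U\Psi_\rho$ by
$Ut_s^*\Psi_\rho$, the left-hand side becomes $\Tr E_iN_s$, term by term. So
(\ref{transport}) gives $|\Tr E_iN_s|\leq K_2(e_i(s)+e_i(s)^2)$. Since also
$|\Tr E_iN_s|\leq\|N_s\|_1$, it follows that $|\Tr E_iN_s|\leq K_3e_i(s)$.
Integrate over $J$ and average over $i$. The Cauchy--Schwarz inequality and
(\ref{budget}) yield
\begin{equation}\label{small}
\Bigl|\frac1n\sum_i\Tr E_iN\Bigr|\leq
\frac{K_4}{\sqrt n}\sum_{j=1}^{r+1}\sqrt{m_j}.
\end{equation}

\textbf{Step 4: removing the other blocks of $N$.} With $\rho^{-1}$ taken on $V$,
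we have
\[
N-a\gamma=NP+PNQ=X\rho+\rho X',\qquad X=N\rho^{-1},\quad X'=\rho^{-1}NQ .
\]
Let $p=\Tr E\rho^{\otimes n}$, $x=\Tr X\rho$ and $\bar X=\frac1n\sum_iX^{(i)}$,
where $X^{(i)}$ is $X$ acting on the $i$-th system. The operators
$(X^{(i)}-x)\sqrt{\rho^{\otimes n}}$ are orthogonal in the Hilbert--Schmidt inner
product. Hence
\[
\Bigl|\frac1n\sum_i\Tr E_iX\rho-xp\Bigr|
=\bigl|\Tr E(\bar X-x)\rho^{\otimes n}\bigr|
\leq\bigl\|(\bar X-x)\sqrt{\rho^{\otimes n}}\bigr\|_2\leq\frac{\|X\|}{\sqrt n}.
\]
The analogous estimate for $\rho X'$ follows by taking adjoints. As $\Tr N=0$,
we have $\Tr X\rho+\Tr\rho X'=-a$. Therefore
\[
\Bigl|\frac1n\sum_i\Tr E_iN-a\Bigl(\frac1n\sum_i\Tr E_i\gamma-p\Bigr)\Bigr|
\leq\frac{\|X\|+\|X'\|}{\sqrt n}.
\]
Together with (\ref{small}) this proves (\ref{adv}). $\Box$\medskip

\emph{Proof of (\ref{trade}) and of} $\rm(v)\Rightarrow(i)$. Let $V$ be
non-split. For a protocol that tests $V^{\otimes n}$, the left-hand side of
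(\ref{adv}) is at least $1/3$. So $\sum_j\sqrt{m_j}\geq\sqrt n/(6K)$ for
$n\geq36K^2$. If $C=\sum_jm_j$, then $\sum_j\sqrt{m_j}\leq\min\{C,\sqrt{rC}\}$.
This gives the lower bound in (\ref{trade}) and shows that (v) fails.

For the upper bound we use the distributed search of Aaronson and Ambainis
\cite[Section 7]{AA}. It finds, with probability at least $2/3$, a position $v$
with $z_v=1$ in a nonzero string $z\in\{0,1\}^b$. It uses $O(\sqrt b)$ messages
of $O(1)$ qubits. It accesses $z$ only through $O(\sqrt b)$ coherent queries, in
each of which both parties hold a copy of the address $v$.

Given $b$ systems $AB$, implement a query as follows. Controlled on $v$, Alice
swaps $A_v$ into a message register and sends it with the answer qubit.
Controlled on $v$, Bob applies $P\otimes I+Q\otimes\sigma_x$ to this register,
$B_v$ and the answer qubit. He returns the message and Alice swaps back. The
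projectors $Q^{(1)},\dots,Q^{(b)}$ commute. On their joint eigenspace with
eigenvalues $z$, this operation is the usual query to $z$ and leaves the input
unchanged. The parties check the position found by one more query, and reject
only if it is confirmed. Thus they always accept on $V^{\otimes b}$ and reject
with probability at least $2/3$ on its orthogonal complement.

For $r$ above a constant, take $b$ of order $\min\{r^2,n\}$ such that the search
needs at most $r$ messages. Run it on $\lceil n/b\rceil$ blocks in parallel and
reject if any block is rejected. The cost is $O(n/\sqrt b)=O(n/r+\sqrt n)$. For
smaller $r$, Alice sends her whole input. $\Box$

\section{On Lipschitz lower semicontinuity at pure states}

One-dimensional subspaces are split, so in finite dimensions the EoF has a
supporting functional at every pure state. This answers the question in
\cite{HS2}. Since the constant in (\ref{tangent}) does not depend on the
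dimension, we also get a complete answer for separable Hilbert spaces. Here
$\Lambda$ in (\ref{supp}) is required to be bounded, and the EoF is defined
through measures as in \cite{HS}.

\begin{proposition}
Let $A$ and $B$ be systems of any dimensions. Let
$\rho=|\chi\rangle\langle\chi|$ be a pure state with Schmidt decomposition
$\chi=\sum_i\sqrt{\lambda_i}\,e_i\otimes f_i$, $\lambda_i>0$. The EoF has a
global supporting functional at $\rho$ if and only if
$\sum_i\lambda_i\ln^2\lambda_i<+\infty$. In this case, for every state $\sigma$,
\[
E_F(\rho)-E_F(\sigma)\leq\sqrt{(S+2)^2+4\nu}\;\frac{\|\rho-\sigma\|_1}2,
\]
where $S=-\sum_i\lambda_i\ln\lambda_i$ and
$\nu=\sum_i\lambda_i\ln^2\lambda_i-S^2$.
\end{proposition}

\emph{Proof.} Suppose that $\Lambda$ satisfies (\ref{supp}). Then $S<+\infty$,
and the function $h(\varphi)-\langle\varphi|\Lambda|\varphi\rangle$ is minimal at
$\varphi=\chi$. Differentiating in the $i$-th Schmidt coefficient gives
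$\re\langle e_i\otimes f_i|\Lambda\chi\rangle=-\sqrt{\lambda_i}\ln\lambda_i$. By
Bessel's inequality, $\sum_i\lambda_i\ln^2\lambda_i\leq\|\Lambda\|^2$.

Conversely, let this sum be finite. Then
$g(\chi)=-\sum_i\sqrt{\lambda_i}\ln\lambda_i\,e_i\otimes f_i$ lies in $\HH_{AB}$.
Complete $\{e_i\}$ and $\{f_i\}$ to orthonormal bases, and let $\Pi_N$ be the
tensor product of the projectors onto their first $N$ vectors. Apply
(\ref{tangent}) to $\Pi_N\varphi$ and $\Pi_N\psi$, where
$\psi=\langle\chi|\varphi\rangle\chi$. We have $g(\Pi_N\psi)\to g(\psi)$, and
$h(\Pi_N\varphi)\leq h(\varphi)$ by the proof of Proposition 9 in \cite{HS}. In
the limit we obtain $h(\varphi)\geq\langle\varphi|\Lambda|\varphi\rangle$ for all
$\varphi$, where
\[
\Lambda=S\rho+|w\rangle\langle\chi|+|\chi\rangle\langle w|-2(I-\rho),\qquad
w=g(\chi)-S\chi .
\]
Here $w\perp\chi$ and $\|w\|^2=\nu$. So $\Tr\Lambda\rho=S$, and the spectrum of
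$\Lambda$ has diameter at most $\sqrt{(S+2)^2+4\nu}$. Integration over ensembles
gives (\ref{supp}), and the bound follows from Theorem 1 in \cite{HS}. $\Box$
\medskip

For example, a pure state with $\lambda_i$ proportional to $1/(i\ln^3i)$,
$i\geq2$, has finite EoF but no global supporting functional.

\end{document}
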